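# CONVERGENCE OF ITERATIVE p-THRESHOLDING IN HILBERT SPACE, WITH BOUNDS UNIFORM OVER NORMALIZED OPERATORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We strengthen the convergence theorem of Voronin and Chartrand for iterative $p$-thresholding. We allow every $p<2$, including the negative values, where the penalty is bounded and the functional need not be coercive. For every operator on $\ell_2$ of norm at most 1, the iterates converge in norm to a stationary point. The total length of their path is bounded in terms of $p$, the threshold, and the norms of the data and of the initial point alone. So is the number of coefficients that are ever nonzero after the initial point. These bounds are not explicit, but they involve neither the dimension nor the conditioning of the operator. An example shows that the limit need not be a local minimizer.

***Index Terms***— inverse problems, sparsity, thresholding, nonconvex penalties, finite length

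## 1. INTRODUCTION

Sparse approximate solutions of a linear equation $Ax=b$ are often computed by alternating a gradient step for $\|Ax-b\|^2$ with a thresholding step. Soft thresholding gives ISTA, which converges in norm for every operator on $\ell_2$ with $\|A\|<1$ [2]. To reduce the bias on large coefficients, Voronin and Chartrand [1] use the $p$-thresholding function $R_{\tau,p}$ of [3] instead:

$$x^{n+1}=R_{\tau,p}\big(x^n+A^T(b-Ax^n)\big).\tag{1}$$

Their main result [1, Thm. 3.4], stated with an outline of proof, is that for a matrix with $\|A\|<1$ and for $p>0$, the iterates converge to a local minimizer of a penalized least squares functional. They also report that negative $p$, which the theorem excludes, often performs best.

For $p<0$ the penalty is bounded, so the decrease of the functional does not control the size of the iterates. Nearly dependent columns of $A$ give directions in which the coefficients can become very large while the functional hardly changes. An operator on $\ell_2$ can have infinitely many such directions, each flatter than the last. In addition, $R_{\tau,p}$ is continuous, so a new coefficient can enter the support with an arbitrarily small decrease of the functional.

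In this paper we show that neither effect prevents convergence, and that both can be bounded uniformly in $A$. Let $p<2$ and $\lambda=\tau^{1/(2-p)}$. If $\|A\|\le1$ and $\|b\|+\|x^0\|\le\beta\lambda$, we prove that

$$\#\bigcup_{n\ge1}\operatorname{supp}x^n\le K,\qquad \sum_{n\ge0}\|x^{n+1}-x^n\|\le K\lambda,$$

where $K$ depends only on $p$ and $\beta$. The limit is a stationary point. The assertion in [1] that it is always a local minimizer is false for every $p<1$.

Sec. 2 collects the properties of the thresholding function. Sec. 3 proves the theorem, for a somewhat larger range of $\|A\|$. Sec. 4 gives examples that mark its limits, and Sec. 5 compares it with earlier results.

## 2. THRESHOLDING FUNCTIONS

For $\tau>0$ and $p<2$, set $R_{\tau,p}(0)=0$ and

$$R_{\tau,p}(t)=\operatorname{sgn}(t)\max\{0,|t|-\tau|t|^{p-1}\}.$$

Scalar functions act on vectors componentwise. The function $R_{\tau,p}$ vanishes exactly on $[-\lambda,\lambda]$, and $R_{\tau,p}(\lambda t)=\lambda R_{1,p}(t)$. It therefore suffices to study $R=R_{1,p}$. Its *bias* is

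$$\psi(t)=t-R(t)=\begin{cases}t&\text{if }|t|\le1,\\ \operatorname{sgn}(t)|t|^{p-1}&\text{if }|t|>1.\end{cases}$$

The function $R$ is odd, maps $\mathbb R$ onto $\mathbb R$, and is strictly increasing on $[1,\infty)$. Its Lipschitz constant is

$$\gamma=\sup_{t>1}R'(t)=\max\{1,2-p\}.$$

Let $\varphi(t)=\int_0^tR$, with Legendre–Fenchel transform $\varphi^*$. For $\tau=1$, the penalty and the functional of [1] are

$$g(s)=\varphi^*(s)-\frac{s^2}2,\qquad G(x)=\sum_kg(x_k),\qquad F(x)=\|Ax-b\|^2+2G(x).$$

**Lemma 2.1.** *The function $g$ is even, continuous and strictly increasing on $[0,\infty)$, with $g(0)=0$. Let $s=R(t)$. Then $g(s)\le t^2/2$, and for all $u\in\mathbb R$,*

$$g(u)\ge g(s)+\psi(t)(u-s)-\tfrac12\big(1-\tfrac1\gamma\big)(u-s)^2.\tag{2}$$

*If $p>1$, then $g(s)\ge|s|$. If $p\le1$, then $|\psi|\le1$, and for $s\ne0$,*

$$\operatorname{sgn}(s)\,\psi(t)\ge\psi(1+|s|)>0,\qquad s\,\psi(t)\le g(s).\tag{3}$$

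*Proof.* The function $\varphi$ is even, convex and superlinear, with minimum 0 and $\gamma$-Lipschitz derivative. Hence $\varphi^*$ is even, finite, zero at 0, and $1/\gamma$-strongly convex [5, Prop. 12.60]. Since $t\in\partial\varphi^*(s)$, this gives (2). Also $g(s)=ts-\varphi(t)-s^2/2\le t^2/2$.

For $s>0$ we have $g'(s)=\psi(t)>0$, which is at least 1 if $p>1$. If $p\le1$, then $\psi$ is nonincreasing on $[1,\infty)$. Thus $|\psi|\le1$, $|t|\le1+|s|$, and $g$ is concave on $[0,\infty)$. These facts give (3). □

## 3. CONVERGENCE OF THE THRESHOLDING ALGORITHM

Let $\ell_2$ be the real sequence space over a finite or countable index set. Let $A$ be a bounded linear operator from $\ell_2$ to a real Hilbert space, with adjoint $A^T$. Fix $p<2$, $0<L<1+1/\gamma$ and $\beta>0$, and assume

$$\|A\|^2\le L,\qquad \|b\|+\|x^0\|\le\beta\lambda.\tag{4}$$

The value $L=1$ is always allowed. A *constant* will mean a positive number that depends only on $p$, $L$ and $\beta$.

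Dividing $b$ and the iterates by $\lambda$, we take $\tau=\lambda=1$ in all lemmas and proofs. We write

$$B=I-A^TA,\qquad r^n=b-Ax^n,\qquad z^n=Bx^n+A^Tb,\qquad \psi^n=\psi(z^n).$$

Then $\|A\|\le2$, $\|B\|\le1$, $x^{n+1}=R(z^n)$, and

$$d^n:=x^{n+1}-x^n=A^Tr^n-\psi^n.\tag{5}$$

For a set $J$ of indices, we identify $\mathbb R^J$ with the vectors supported in $J$, and $x_J$ is the projection of $x$ onto $\mathbb R^J$.

**Lemma 3.1.** *With $a=1+1/\gamma-L>0$, we have*

$$F(x^{n+1})\le F(x^n)-a\|d^n\|^2\qquad(n\ge1).\tag{6}$$

*There are constants $C\ge1$ and $\nu\in\mathbb N$ such that, for every $n\ge1$, $x^n$ has at most $\nu$ nonzero coordinates and each of*

$$\|x^1\|,\quad\|r^n\|,\quad\|Ax^n\|,\quad G(x^n),\quad\|d^n\|,\quad\sum_{j\ge1}\|d^j\|^2$$

*is at most $C$.*

*Proof.* For $n\ge1$, $x^n$ has finite support because $z^{n-1}\in\ell_2$. By (2),

$$F(x^{n+1})-F(x^n)\le-2\langle A^Tr^n-\psi^n,d^n\rangle+\|Ad^n\|^2+\big(1-\tfrac1\gamma\big)\|d^n\|^2.$$

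With (5), this gives (6). We have $\|x^1\|\le\|z^0\|\le2\beta$ and $G(x^1)\le\|z^0\|^2/2$, so $F(x^1)$ is at most a constant. The bounds by $C$ now follow from (6) and $G\ge0$.

The vector $x^1$ has at most $\|z^0\|^2$ nonzero coordinates. If $n\ge1$ and $x^{n+1}_k\ne0$, then $|x^n_k|>1/2$ or $|(A^Tr^n)_k|>1/2$. There are at most $C/g(1/2)+16C^2$ such $k$. □

The central step is to show that a coefficient cannot become large without a definite decrease of $F$. A *window* is a set of consecutive times $\{n_1,\dots,n_2\}$ with $n_1\ge1$. Its *steps* are the $n$ with $n_1\le n<n_2$, and its *cost* is the sum of $\|d^n\|^2$ over its steps. For $T>C$, a window contains a *$T$-crossing* if some coordinate has modulus at most $C$ at one of its times and at least $T$ at another, in either order.

**Proposition 3.2.** *Let $p\le1$. There are constants $T>C$ and $\varepsilon$ such that every window containing a $T$-crossing costs at least $\varepsilon$.*

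*Proof.* We prove the following statement by downward induction on $\ell=\nu,\dots,0$. The case $\ell=0$ is the proposition.

> $(P_\ell)$ There are constants $T>C$ and $\varepsilon$ such that a window costs at least $\varepsilon$ whenever it contains a $T$-crossing and some $\ell$ coordinates have modulus at least $T$ throughout it.

The crossing coordinate differs from those $\ell$ coordinates. Hence $(P_\nu)$ holds vacuously for any $T>C$, by Lemma 3.1.

Assume $(P_{\ell+1})$ with constants $T'$ and $\varepsilon'$. Put

$$C_1=C+2\sqrt\nu\,T',\qquad C_2=C+2\sqrt\nu\,CC_1,\qquad V=2^{5\nu},\qquad \omega(t)=t\,\psi(4t).$$

Define $t_0=T'+C$ and, for $0\le j\le V$,

$$t_{j+1}=\Lambda_jt_j,\qquad \Lambda_j=\max\{2,\;2C_2/\omega(t_j)\}.$$

We will prove $(P_\ell)$ with

$$T=t_{V+1},\qquad \varepsilon=\min\Big\{\varepsilon',\ \min_{0\le j\le V}\frac{\omega(t_j)}{2\sqrt\nu}\Big\}.$$

*Step 1: reduction to a polyhedron.* Take a window as in $(P_\ell)$, with crossing coordinate $i$. Start at a time when $|x_i|\ge T$, move toward a time when $|x_i|\le C$, and stop just before $|x_i|$ first falls below $T'$. This gives a subwindow $W$ on which $|x_i|\ge T'$. At one endpoint $|x_i|\ge T$. At the other endpoint, which we call $n_0$, we have $|x_i^{n_0}|\le t_0$.

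On $W$, there are $\ell+1$ coordinates of modulus at least $T'$. If $W$ contains a $T'$-crossing, it costs at least $\varepsilon'$ and we are done. Suppose it does not.

Let $J$ be the set of coordinates whose modulus reaches $T'$ in $W$, so $i\in J$. Each of them has modulus greater than $C$ throughout $W$. Hence $\#J\le\nu$, and since $\|d^n\|\le C$, none of them changes sign in $W$. Changing the signs of columns of $A$, we may assume that they are positive.

For $n\in W$ we have $\|x^n-x^n_J\|\le\sqrt\nu\,T'$, so $\|Ax_J^n\|\le C_1$. Choose an orthonormal basis $(f_k)$ of $A\mathbb R^J$. Throughout $W$, the vector $x_J^n$ lies in

$$\mathcal P=\{y\in\mathbb R^J:\ y\ge0,\ |\langle f_k,Ay\rangle|\le C_1\text{ for all }k\}.$$

Let $n$ be a step of $W$ and let $y\in\mathcal P$. By (3), $\psi^n$ is positive on $J$ and $\langle\psi^n,x_J^{n+1}\rangle\le C$. Also $\|A(y-x_J^{n+1})\|\le2\sqrt\nu\,C_1$. Using (5), we obtain

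$$\begin{aligned}\psi_i^ny_i\le\langle\psi^n,y\rangle&=\langle\psi^n,x_J^{n+1}\rangle+\langle A^Tr^n-d^n,\;y-x_J^{n+1}\rangle\\&\le C_2+\|d^n\|\,\|y-x_J^{n+1}\|.\end{aligned}\tag{7}$$

*Step 2: choice of a scale.* Define

$$\mu(t)=\min\{\|y-x_J^{n_0}\|_\infty:\ y\in\mathcal P,\ y_i=t\}.$$

Since $\mathcal P$ is convex, $\mu$ is finite on $[t_0,T]$. Its epigraph is the image, under $(y,s)\mapsto(y_i,s)$, of the polyhedron

$$\{(y,s):\ y\in\mathcal P,\ \|y-x_J^{n_0}\|_\infty\le s\}.$$

This polyhedron is defined by at most $5\nu$ inequalities, so it has at most $V$ nonempty faces. Distinct vertices of the image have distinct faces as preimages. Thus $\mu$ is convex and piecewise affine, with at most $V$ breakpoints.

Consequently $\mu$ is affine on one of the $V+1$ intervals $[t_j,t_{j+1}]$. Write $t=t_j$ and $\Lambda=\Lambda_j$ for that interval. Since $\mu\ge0$ and $\Lambda\ge2$,

$$\mu(\Lambda t)=(\Lambda-1)\mu(2t)-(\Lambda-2)\mu(t)\le(\Lambda-1)\mu(2t).\tag{8}$$

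*Step 3: the cost at that scale.* Let $W'\subseteq W$ run from $n_0$ to the nearest time in $W$ at which $x_i\ge2t$. It has at least one step, and $1+x_i\le1+2t+C\le4t$ throughout it. Let $D$ be the sum of $\|d^n\|$ over the steps of $W'$.

The segment joining the values of $x_J$ at the endpoints of $W'$ lies in $\mathcal P$, and it contains a point with $i$th coordinate $2t$. Hence $\mu(2t)\le D$. By (8), there is $y\in\mathcal P$ with

$$y_i=\Lambda t,\qquad \|y-x_J^{n_0}\|\le\sqrt\nu\,(\Lambda-1)D.$$

Let $n$ be a step of $W'$ for which $\|d^n\|$ is smallest. Then $\|y-x_J^{n+1}\|\le\sqrt\nu\,\Lambda D$, and $\psi_i^n\ge\psi(4t)$ by (3). So (7) gives

$$\Lambda\,\omega(t)\le C_2+\sqrt\nu\,\Lambda\,\|d^n\|D.$$

Since $C_2\le\Lambda\omega(t)/2$, we get $\|d^n\|D\ge\omega(t)/(2\sqrt\nu)\ge\varepsilon$. By the choice of $n$, the cost of $W'$ is at least $\|d^n\|D$. This proves $(P_\ell)$. □

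Proposition 3.2 will limit the number of coefficients that become large. To limit their size, we use a theorem of Meshulam. An *under-relaxed projection* onto an affine subspace moves a point some fraction, between 0 and 1, of the way to its orthogonal projection. Given finitely many affine subspaces of a Euclidean space, every sequence generated by under-relaxed projections onto them is bounded ([7, Thm. 2], in the form stated in [8, Fact 1.1]).

It follows that the set of all points reachable from a given ball by such maps is bounded. Indeed, every finite composition $\Pi$ of them is nonexpansive, so $\|\Pi v-\Pi0\|\le\|v\|$. If the points $\Pi0$ were unbounded, we could move arbitrarily far from any point, and concatenating such moves would give an unbounded sequence.

**Lemma 3.3.** *Let $p\le1$, $N\in\mathbb N$ and $c\ge1$. There is $\rho=\rho(p,N,c)$ with the following property. Suppose that $M\in\mathbb R^{N\times N}$, $\|M\|\le2$, and that $u^n,w^n\in\mathbb R^N$ satisfy $\|u^1\|\le c$ and*

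$$u^{n+1}=R(u^n+M^Tw^n),\qquad\|w^n\|\le c,\qquad\|Mu^n\|\le c\qquad(n\ge1).$$

*Then $\|u^n\|\le\rho$ for all $n\ge1$.*

*Proof.* The matrices in question form a compact set, so it suffices to find a bound valid in a neighborhood of each such matrix $M_0$.

Let $P$ be the orthogonal projection onto $\ker M_0$. Choose $\kappa>0$ with $\|u-Pu\|\le\kappa\|M_0u\|$ for all $u$, and put $h=2N+\kappa(c+1)$. In the space $\ker M_0$, consider the hyperplanes $\{v_k=h\}$ and $\{v_k=-h\}$, for those $k$ with $Pe_k\ne0$. Call a point *reachable* if it is obtained from a point of norm at most $c$ by finitely many under-relaxed projections onto them. Let $\rho_0\ge c$ bound the norms of the reachable points, and set

$$\rho=\rho_0+\kappa(c+1),\qquad\rho'=\rho+2c+\sqrt N.$$

Suppose that

$$\|M-M_0\|\le\min\{1/\rho',\ \psi(1+\rho')/c\}.$$

We show by induction that $Pu^n$ is reachable and $\|u^n\|\le\rho$. This is clear for $n=1$.

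Assume it for $n$. Since $|\psi|\le1$, we have $\|u^{n+1}\|\le\rho'$. Hence $\|M_0u^{n+1}\|\le c+1$ and

$$\|u^{n+1}-Pu^{n+1}\|\le\kappa(c+1).\tag{9}$$

Because $PM_0^T=0$,

$$Pu^{n+1}=Pu^n-\sum_{k=1}^N\xi_kPe_k,\qquad \xi=\psi(u^n+M^Tw^n)-(M-M_0)^Tw^n.$$

By (3) and the bound on $\|M-M_0\|$, we have $|\xi_k|\le2$ and $\xi_ku_k^{n+1}\ge0$ for every $k$.

Pass from $Pu^n$ to $Pu^{n+1}$ by the $N$ moves $v\mapsto v-\xi_kPe_k$. By (9), every point visited is within distance $h$ of $u^{n+1}$. Consider a move with $\xi_k>0$ and $Pe_k\neq0$. It is normal to $\{v_k=-h\}$ within $\ker M_0$, and it decreases $v_k$. Since $u_k^{n+1}\ge0$, it ends at a point with $v_k\ge-h$. It is therefore an under-relaxed projection onto that hyperplane. The case $\xi_k<0$ is symmetric, and the remaining moves do nothing.

Thus $Pu^{n+1}$ is reachable, and (9) gives $\|u^{n+1}\|\le\rho$. □

**Lemma 3.4.** *There is a constant $\rho$ such that $\|x^n\|\le\rho$ for all $n\ge1$.*

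*Proof.* If $p>1$, then $\|x^n\|\le\|x^n\|_1\le G(x^n)\le C$.

Let $p\le1$, and take $T$ and $\varepsilon$ from Proposition 3.2. Let $J$ be the set of coordinates whose modulus reaches $T$ at some time $n\ge1$. To each $j\in J$ assign the window that ends at the first such time and begins at the last earlier time with $|x_j|\le C$. It exists because $\|x^1\|\le C$, and it costs at least $\varepsilon$.

If $n$ is a step of this window, then $x_j^{n+1}\ne0$. So each $n$ is a step of at most $\nu$ of these windows, and

$$\varepsilon\,\#J\le\nu\sum_{n\ge1}\|d^n\|^2\le\nu C.$$

Moreover $\|x^n-x_J^n\|\le\sqrt\nu\,T$, so it remains to bound $x_J^n$.

Let $UM$ be the polar decomposition of the restriction of $A$ to $\mathbb R^J$, so that $M$ is a square matrix with $\|M\|\le2$, and $\|U\|\le1$. Then

$$x_J^{n+1}=R\big(x_J^n+M^TU^Tr^n\big),\qquad\|Mx_J^n\|=\|Ax_J^n\|\le C+2\sqrt\nu\,T.$$

Apply Lemma 3.3 with $N=\#J\le\nu C/\varepsilon$, $w^n=U^Tr^n$ and $c=C+2\sqrt\nu\,T$. □

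Next we confine all the supports to one set of bounded size.

**Lemma 3.5.** *The cardinality of $S=\bigcup_{n\ge1}\operatorname{supp}x^n$ is at most a constant.*

*Proof.* By Lemma 3.4, there is a constant $Z\ge1$ with $\|z^n\|\le Z$ for $n\ge1$. Put $q=\psi(Z)/Z\in(0,1]$. Since $\psi(t)/t$ decreases on $[1,\infty)$, we can write $x^{n+1}=D_nz^n$, where $D_n$ is diagonal with entries in $[0,1-q]$, at most $\nu$ of them nonzero. Define constants $\eta'$ and $\eta$ by

$$\eta'\big(1+\sqrt\nu/q\big)=1,\qquad \eta\big(1+\sqrt\nu\,\rho\big)=\eta'.$$

Join two distinct indices $j,k$ by an edge if $|B_{jk}|>\eta$. Since $B$ is symmetric and $\|B\|\le1$, each index has at most $\eta^{-2}$ neighbors. The set

$$S_0=\operatorname{supp}x^1\cup\{k:\ |(A^Tb)_k|>\eta\}$$

has at most $\nu+4\beta^2\eta^{-2}$ elements. Let $\chi$ be the diagonal operator with entries

$$\chi_k=\min\{1,\ \eta\operatorname{dist}(k,S_0)\},$$

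where dist is the graph distance, possibly infinite. Then $\chi x^1=0$ and $\|\chi A^Tb\|_\infty\le\eta$. Whether or not $j$ and $k$ are neighbors, $|(\chi_j-\chi_k)B_{jk}|\le\eta$. Since $\|x^n\|_1\le\sqrt\nu\,\rho$, it follows that

$$\chi z^n=B\chi x^n+\xi^n,\qquad\|\xi^n\|_\infty\le\eta'.\tag{10}$$

Applying $D_n$, which commutes with $\chi$, gives

$$\|\chi x^{n+1}\|\le(1-q)\|\chi x^n\|+\sqrt\nu\,\eta'.$$

Hence $\|\chi x^n\|\le\sqrt\nu\,\eta'/q$ for all $n\ge1$, and (10) yields $\|\chi z^n\|_\infty\le1$. A coordinate with $\chi_k=1$ is therefore set to zero at every step. So every element of $S$ is at distance less than $1/\eta$ from $S_0$, and $\#S\le\#S_0\,(1+\eta^{-2})^{1/\eta}$. □

The iteration now takes place in a ball of bounded radius and bounded dimension. To finish, we use the o-minimality of the real exponential field [9], and two standard facts about sets and maps definable in an o-minimal expansion of the real field [10, Chs. 3, 6, 7].

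- **(O1)** A definable family of nonempty sets has a definable selection.
- **(O2)** For a definable family of real functions on intervals, there is an integer $V$ such that each function is $C^1$ and monotone on each of the open intervals left after removing at most $V$ points from its domain.

**Theorem 3.6.** *Let $p<2$, $\gamma=\max\{1,2-p\}$, $0<L<1+1/\gamma$ and $\beta>0$. There is a finite $K=K(p,L,\beta)$ such that for every $\tau>0$, with $\lambda=\tau^{1/(2-p)}$, and all $A$, $b$ and $x^0\in\ell_2$ satisfying* (4), *the iterates* (1) *obey*

$$\#\bigcup_{n\ge1}\operatorname{supp}x^n\le K,\qquad\sum_{n\ge0}\|x^{n+1}-x^n\|\le K\lambda.$$

*In particular, whenever $\|A\|^2<1+1/\gamma$, the iterates converge in norm for every $b$ and every $x^0\in\ell_2$. The limit is a finitely supported fixed point of* (1), *and a stationary point of the penalized functional.*

*Proof.* The first bound is Lemma 3.5. For the second, we may assume $N=\#S\ge1$. Since $N$ is at most a constant, it suffices to find a bound for each $N$.

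Up to the additive term $\|b\|^2$, the restriction of $F$ to $\mathbb R^S$ belongs to the family

$$f(y)=\langle y,Qy\rangle-2\langle w,y\rangle+2G(y),\qquad y\in\mathbb R^N,$$

whose parameters are a positive semidefinite matrix $Q$ and a vector $w$. The function $\varphi$ is given piecewise by powers and logarithms. Hence $g$, and with it this family, is definable in the real exponential field.

Let $\sigma(y)$ be the least $\sigma\ge0$ such that

$$f(u)\ge f(y)-\sigma\|u-y\|-\|u-y\|^2\quad\text{for all }u\in\mathbb R^N.\tag{11}$$

It is finite by (2), since $R$ is onto and $Q$ is positive semidefinite. It is lower semicontinuous, since (11) is a closed condition on $(y,\sigma)$. For $s$ in the compact interval $I=f(\{\|y\|\le\rho\})$, put

$$m(s)=\min\{\sigma(y):\ \|y\|\le\rho,\ f(y)=s\}.$$

By (O1), choose a minimizer $y(s)$ definably in $(Q,w,s)$. By (O2), there is $V$, independent of $(Q,w)$, such that removing at most $V$ points splits $I$ into open intervals on which $m$ and all coordinates of $y$ are $C^1$ and monotone.

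On these intervals, apply (11) at $y(s)$ with $u=y(s-h)$, divide by $h$, and let $h\downarrow0$. We obtain $m(s)\|y'(s)\|\ge1$. Each coordinate of $y$ varies by at most $2\rho$ on each interval, so

$$\int_I\frac{ds}{m(s)}\le\int_I\|y'(s)\|\,ds\le2\rho N(V+1).\tag{12}$$

Now let $f$ be the member of the family given by $F$. For $n\ge1$, write $s_n=f(x^n)\in I$ and $\delta_n=\|d^n\|$. By (5),

$$A^T(Ax^{n+1}-b)+\psi^n=-Bd^n.$$

Together with (2) and the convexity of the quadratic term, this shows that (11) holds at $y=x^{n+1}$ with $\sigma=2\delta_n$. Thus

$$m(s_{n+1})\le2\delta_n\qquad(n\ge1).$$

Consider $n\ge2$ with $\delta_n>0$. By (6), the intervals $[s_{n+1},s_n]$ are nondegenerate and have disjoint interiors. So at most $2V$ of them contain a removed point, and for these $n$ we use $\delta_n\le C$.

On each of the other intervals $m$ is monotone, hence at most $2\max\{\delta_{n-1},\delta_n\}$. If $\delta_n\ge\delta_{n-1}/2$, then $m\le4\delta_n$ on that interval, whose length is at least $a\delta_n^2$. Whether or not $\delta_n\ge\delta_{n-1}/2$, we therefore have

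$$\delta_n\le\frac12\delta_{n-1}+\frac4a\int_{s_{n+1}}^{s_n}\frac{ds}{m(s)}.$$

Summing over $2\le n\le n_1$ and using (12) gives

$$\frac12\sum_{n=2}^{n_1}\delta_n\le\frac C2+2VC+\frac{8\rho N(V+1)}a$$

for every $n_1$. Since $\|d^0\|\le3\beta$ and $\|d^1\|\le C$, the length bound follows.

Thus $(x^n)$ converges to some $x^*$ supported in $S$, which is a fixed point because $R$ is Lipschitz. With $z^*=Bx^*+A^Tb$, equation (5) gives $A^T(b-Ax^*)=\psi(z^*)$. By (2), $\psi(z^*)$ is a subgradient of $G$ at $x^*$, so $x^*$ is stationary for $F$. Rescaling by $\lambda$ gives the result for every $\tau$. □

Algorithm 1 of [1] stops when $\|x^{n+1}-x^n\|$ falls to a given tolerance $\delta$. The descent inequality (6) bounds the number of iterations by a multiple of $(\lambda/\delta)^2$. The theorem lowers the exponent to 1, with a factor that is still independent of the operator.

**Corollary 3.7.** *Under the hypotheses of Theorem 3.6, for every $\delta>0$ there is $n\le K\lambda/\delta$ with $\|x^{n+1}-x^n\|\le\delta$.*

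*Proof.* Fewer than $K\lambda/\delta$ steps can be longer than $\delta$. □

The proof also identifies the feature of $p$-thresholding that makes the bounds uniform.

**Corollary 3.8.** *Let $\psi:[1,\infty)\to[0,1]$ be nonincreasing and Lipschitz, with $\psi(1)=1$. Let $R$ be the odd function equal to $0$ on $[0,1]$ and to $t-\psi(t)$ for $t\ge1$, and let $\gamma$ be its Lipschitz constant. Assume that a primitive of $R$ is definable in an o-minimal expansion of the real field. Then the bounds of Theorem 3.6 hold for this thresholding function, with $\lambda=1$ and some $K=K(\psi,L,\beta)$ for all $0<L<1+1/\gamma$ and $\beta>0$, if and only if $\psi$ never vanishes.*

*Proof.* Suppose that $\psi>0$. The proof of Lemma 2.1 for $p\le1$ applies unchanged. Beyond that lemma, we used only that $R$ is odd, Lipschitz, onto and zero on $[-1,1]$, that $\psi(t)/t\in(0,1]$ decreases on $[1,\infty)$, and that $\varphi$ is definable. All of these hold here.

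Suppose instead that $\psi(t_0)=0$. In one dimension, take $A=\alpha>0$ small, $b=1$ and $x^0=t_0$. Then $x^{n+1}=x^n+\alpha(1-\alpha x^n)$, and $x^n$ increases to $1/\alpha$. The length $1/\alpha-t_0$ is unbounded as $\alpha\to0$, while $|b|+|x^0|$ stays fixed. □

In particular, no such length bound holds for firm thresholding.

## 4. EXAMPLES

We take $\tau=1$ throughout.

**The limit need not be a local minimizer.** Let $p<1$, $A=(\tfrac12,\tfrac12)$, $b>2$ and $x^0=0$. The two coordinates of $x^n$ remain equal, and $0$ is not a fixed point. So the limit is $(s,s)$ with $s\ne0$. The residual is constant along $(s+t,s-t)$, and $g$ is strictly concave near $s$. Hence $F(s+t,s-t)<F(s,s)$ for all small $t\ne0$. The local minimality asserted in [1, Prop. 3.1 and Thm. 3.4] must therefore be replaced by stationarity.

**The number $1+1/\gamma$ cannot be increased.** In one dimension, let $A=\alpha$ with $\alpha^2>1+1/\gamma$. Choose $\zeta>1$ with $(\alpha^2-1)R'(\zeta)>1$, and choose $b$ with $(1-\alpha^2)R(\zeta)+\alpha b=\zeta$. The iteration map $x\mapsto R((1-\alpha^2)x+\alpha b)$ is nonincreasing, so $R(\zeta)$ is its only fixed point. This point is repelling and is its own only preimage. Hence the iterates converge from no other initial point. We make no claim about the boundary case $\|A\|^2=1+1/\gamma$.

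**The constant must depend on $p$.** In one dimension, let $p\le-2$, $A=\alpha=2^p$, $b=1$ and $x^0=2$. For $2\le x\le1/(2\alpha)$, the gradient step adds at least $\alpha/2$, and thresholding removes less than $2^{p-1}=\alpha/2$. The iteration map is nondecreasing, so the iterates increase to a limit greater than $1/(2\alpha)$. Therefore $K(p,1,3)\ge2^{-p-1}-2$.

## 5. RELATION TO PRIOR WORK

The closest result after [1] is that of Woodworth and Chartrand [4], who treat convergence of (1) to a stationary point for matrices. Their argument needs bounded iterates, which the decrease of $F$ supplies when $p\ge0$, or when the threshold is large relative to the data. The general theory of Attouch, Bolte and Svaiter [11] gives finite length in finite dimensions, again for bounded sequences and with constants that depend on the problem. In Hilbert space, convex penalties are treated in [2], and nonconvex penalties such as $\ell_q$ with $0<q<1$, whose thresholding functions jump, by Bredies, Lorenz and Reiterer [12].

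Several of our tools are borrowed. The descent inequality (6), with its range of $\|A\|$, is Bayram's estimate for weakly convex penalties [6]. The cutoff in Lemma 3.5 follows the commutator idea of Combes and Thomas [13]. Comparing a trajectory with a curve of least slope, as in (12), is the method of Kurdyka [14] and of D'Acunto and Kurdyka [15]. Josz [16] proved related length estimates for discrete gradient descent. Lemma 3.3 rests on Meshulam's theorem [7], which together with [11] would be enough for convergence with one fixed matrix. That theorem, however, gives a bound that depends on the subspaces, and it fails in infinite dimensions [8, Ex. 4.2].

The new ingredient is Proposition 3.2, together with the use of the positive bias in Lemma 3.3 to absorb small singular values. They give a bound on the iterates that needs no coercivity and is uniform over all operators satisfying (4). This extends convergence to $\ell_2$ for every $p<2$, and makes the bounds on support and length independent of the dimension and the conditioning. Our $K$ comes partly from compactness arguments, and its true growth in $\beta$ remains open.

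## 6. REFERENCES

[1] S. Voronin and R. Chartrand, "A new generalized thresholding algorithm for inverse problems with sparsity constraints," in *Proc. IEEE ICASSP*, 2013.

[2] I. Daubechies, M. Defrise, and C. De Mol, "An iterative thresholding algorithm for linear inverse problems with a sparsity constraint," *Comm. Pure Appl. Math.*, vol. 57, pp. 1413–1457, 2004.

[3] R. Chartrand, "Fast algorithms for nonconvex compressive sensing: MRI reconstruction from very few data," in *Proc. IEEE ISBI*, 2009.

[4] J. Woodworth and R. Chartrand, "Compressed sensing recovery via nonconvex shrinkage penalties," *Inverse Problems*, vol. 32, 075004, 2016.

[5] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, 1998.

[6] I. Bayram, "On the convergence of the iterative shrinkage/thresholding algorithm with a weakly convex penalty," *IEEE Trans. Signal Process.*, vol. 64, pp. 1597–1608, 2016.

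[7] R. Meshulam, "On products of projections," *Discrete Math.*, vol. 154, pp. 307–310, 1996.

[8] H. H. Bauschke and T. T. Tung, "On a result by Meshulam," arXiv:2506.22553, 2025.

[9] A. J. Wilkie, "Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function," *J. Amer. Math. Soc.*, vol. 9, pp. 1051–1094, 1996.

[10] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.

[11] H. Attouch, J. Bolte, and B. F. Svaiter, "Convergence of descent methods for semi-algebraic and tame problems," *Math. Program.*, vol. 137, pp. 91–129, 2013.

[12] K. Bredies, D. A. Lorenz, and S. Reiterer, "Minimization of non-smooth, non-convex functionals by iterative thresholding," *J. Optim. Theory Appl.*, vol. 165, pp. 78–112, 2015.

[13] J. M. Combes and L. Thomas, "Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators," *Comm. Math. Phys.*, vol. 34, pp. 251–270, 1973.

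[14] K. Kurdyka, "On gradients of functions definable in o-minimal structures," *Ann. Inst. Fourier*, vol. 48, pp. 769–783, 1998.

[15] D. D'Acunto and K. Kurdyka, "Bounding the length of gradient trajectories," *Ann. Polon. Math.*, vol. 127, 2021.

[16] C. Josz, "Global convergence of the gradient method for functions definable in o-minimal structures," *Math. Program.*, vol. 202, pp. 355–383, 2023.
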